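# Sharp Limits on the Noise Robustness of Extended State Observers with Pose and Velocity Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how accurately a disturbance with bounded rate can be estimated from position and velocity measurements that both carry bounded noise. The question arises from the fast finite-time stable extended state observer on SE(3) of Wang, Hamrah, Sanyal and Glauser, which uses both signals and is stated to be robust to noise. We first disprove that statement for the continuous-time observer. For every admissible exponent and all positive gains, an arbitrarily small, vanishing velocity noise can drive the disturbance estimation error to infinity. We then obtain, in closed form, the least worst-case error of any causal estimator for translational motion. Using both sensors improves on the better one by at most the sharp factor $2/\sqrt3$. For scalar integrator chains of any length, the supremum of this factor lies between $2e/\pi$ and $2$. When the noise bounds are unknown, no estimator stays within a constant factor of the optimum. Among estimators that are exact on noise-free data, three are necessary and sufficient to attain the best accuracy at every noise level. Finally, a change of variables gives a noise-robust form of the original observer.

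## I. Introduction

A rotorcraft in unsteady air can cancel a disturbance only as accurately as it can estimate it. In active disturbance rejection control, the estimate comes from an extended state observer (ESO) driven by noisy sensors. Vehicles commonly measure both pose and velocity, so the observer has two sources of information on the same disturbance. This article determines what the second source is worth in the worst case.

Wang et al. [1] design a fast finite-time stable ESO (FFTS-ESO) on SE(3). They combine the pose and velocity errors in a terminal sliding variable and feed it to a Hölder-continuous differentiator. Remark 3 of [1] states that the observer is practically finite-time stable under measurement noise. Remark 4 credits the pose signals for its advantage over an observer that does not use them. The companion article [2] presents the same observer and also claims noise robustness.

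For one measured signal, the limits of estimation are well understood. Levant [3] gives a differentiator that is exact without noise and has an error of optimal order $\sqrt{NL}$. Here $N$ bounds the noise and $L$ bounds the second derivative. Seeber and Haimovich [4] show that the best bound for exact differentiators is $2\sqrt{2NL}$, and that one differentiator attains it for all $N$. They treat arbitrary orders in [5]. Moreno [6] gives accuracy estimates for continuous and discontinuous differentiators based on homogeneity. These results do not cover a signal and its derivative measured with separate noises.

The single-sensor limits rest on inequalities between derivatives on a half-line, due to Landau [7], Matorin [8], and Schoenberg and Cavaretta [9]. Rodov [10] studies simultaneous bounds on several derivatives on the whole line. We pass from such inequalities to estimators by the method of optimal recovery [11] and an argument of Kirszbraun type [12]. Two further ideas have precedents. The singularity of terminal sliding variables is well known in control design; see Feng et al. [13]. The impossibility of deciding which of two conflicting sensors is right underlies secure estimation; see Fawzi et al. [14].

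The contributions of this article are as follows.

- We construct a velocity noise under which the disturbance estimate of the FFTS-ESO diverges while its pose and velocity errors tend to zero (Theorem 1).
- We find the optimal worst-case error with two sensors, in every dimension (Theorem 2). For scalar integrator chains, we show that measuring any number of the states reduces the error by a factor less than two (Theorem 4).
- We characterize the accuracies that are achievable when the bounds are unknown (Theorem 3). The characterization is exact for scalar signals and within a factor $\sqrt2$ for vectors. It gives an exact estimator that beats both single-sensor optima on a range of noise levels. It also shows that the simultaneous optimality found in [4] is impossible with two sensors.
- We give a noise-robust form of the FFTS-ESO (Theorem 5). For translation, no bound independent of the position noise improves one of its error exponents without worsening the other.

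Section II collects preliminary results, and Section III formulates the problem. Section IV presents the divergent example. Section V obtains the optimal errors, and Section VI presents the modified observer. Section VII gives a numerical example, and Section VIII concludes the article.

## II. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm. The first two lemmas are needed only for Theorem 4.

**Lemma 1 (Matorin [8]).** *Let $\xi:\,]-\infty,0]\to\mathbb R$ satisfy $|\xi|\le N$, and let $\xi^{(r-1)}$ be $L$-Lipschitz. With $\mathsf T_r$ the Chebyshev polynomial of degree $r$,*

$$|\xi^{(k)}|\le \mathsf T_r^{(k)}(1)\,\mathsf T_r^{(r)}(1)^{-k/r}N^{1-k/r}L^{k/r},\qquad 0<k<r.$$

Let $C_r$ be the supremum of $\xi^{(r-1)}(0)$ over these functions when $N=L=1$. Lemma 1 gives

$$C_r\le(2^{r-1}r!)^{1/r}\le 2r. \tag{1}$$

**Lemma 2.** $\liminf_{r\to\infty}C_r/r\ge 2/\pi$.

The proof of Lemma 2 is in the appendix.

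**Lemma 3 (Intersection of balls; cf. [12]).** *Consider a nonempty family of closed balls in $\mathbb R^n$, with centers $c_i$ and radii $r_i$. If $\|c_i-c_j\|^2\le r_i^2+r_j^2$ for all $i,j$, the balls have a common point.*

*Proof.* By compactness, we may assume the family is finite. Let $c$ minimize $\max_i(\|c-c_i\|^2-r_i^2)$, with minimum value $\delta$. Optimality gives a convex combination $c=\sum w_ic_i$ over the indices attaining the maximum. Hence

$$\delta+\sum_i w_ir_i^2=\sum_i w_i\|c-c_i\|^2=\tfrac12\sum_{i,j} w_iw_j\|c_i-c_j\|^2\le\sum_i w_ir_i^2,$$

so $\delta\le0$. ∎

**Definition 1.** For $P=(N_b,N_v,L)$ with $N_b,N_v\ge0$ and $L>0$, define the times

$$h_b=(3N_b/L)^{1/3},\quad h_v=(N_v/L)^{1/2},\quad h_f=(h_b^2+2h_v^2)^{1/2},\quad T(P)=3\max\{h_b,h_v\}.$$

Set $A=2Lh_b=2(3N_bL^2)^{1/3}$, $B=2Lh_v=2\sqrt{N_vL}$, and

$$M(P)=\min\Big\{A,\ B,\ \sqrt{A^2/4+B^2/2}\Big\}=L\min\{2h_b,2h_v,h_f\}. \tag{2}$$

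A function $\xi$ *obeys* $P$ if $\|\xi\|\le N_b$, $\|\dot\xi\|\le N_v$, and $\ddot\xi$ is $L$-Lipschitz.

The function $M$ is continuous and nondecreasing in each variable, and $M(2P)=2M(P)$. A ratio of sums is at most the larger of the two ratios, so

$$T(P+P')\le\max\{T(P),T(P')\}. \tag{3}$$

**Lemma 4.** *For every $P$, there is a scalar function on $]-\infty,0]$ that obeys $P$, has bounded second derivative, and satisfies $\ddot\xi(0)=M(P)$.*

*Proof.* If $N_bN_v=0$, take $\xi=0$. Otherwise put

$$h=\min\{h_b,\sqrt2h_v\},\qquad t_*=\min\big\{2h,\ (h^2+2h_v^2)^{1/2}\big\}.$$

Then $h\le t_*\le2h$ and $Lt_*=M(P)$. On $[-h,t_*]$, let $\xi(t)=L(t^3/6-h^2t/2)$. This gives

$$|\xi|\le Lh^3/3\le N_b,\qquad |\dot\xi|=\tfrac L2|t^2-h^2|\le Lh_v^2=N_v,\qquad \ddot\xi(t_*)=M(P).$$

Extend the piece on $[-h,h]$ to the left by even reflections about $-h,-3h,\dots$. Since $\dot\xi(\pm h)=0$, the extension is $C^2$ and keeps all the bounds. Translate $t_*$ to $0$. ∎

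## III. Problem Formulation

### A. Dynamics and measurements

As in [1], the vehicle has pose $(b,R)\in\mathrm{SE}(3)$ and satisfies

$$\dot b=v,\quad m\dot v=mg\mathbf e_3-fR\mathbf e_3+\varphi_D,\quad \dot R=R\Omega^\times,\quad J\dot\Omega=J\Omega\times\Omega+\tau+\tau_D .$$

We take $J$ diagonal. For translation, the acceleration $u=g\mathbf e_3-m^{-1}fR\mathbf e_3$ is assumed known, and the disturbance is $d=\varphi_D/m$. The measurements are $y_b=b+\mu_b$ and $y_v=v+\mu_v$, with measurable noises. The class described by $P=(N_b,N_v,L)$ is

$$\|\mu_b(t)\|\le N_b,\qquad\|\mu_v(t)\|\le N_v,\qquad d\text{ is }L\text{-Lipschitz}. \tag{4}$$

For rotation, $\tau$ is known, $d=J^{-1}\tau_D$, and the measurements are $R_m=R\exp(\mu_b^\times)$ and $\Omega_m=\Omega+\mu_v$.

### B. The FFTS-ESO

For $p\in\,]1,2[$, define

$$a=\frac p{3p-2},\qquad\alpha=2a-1,\qquad\beta=\frac{2-p}p .$$

All three lie in $]0,1[$. The nonlinearities of [1] are

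$$\begin{aligned}
\phi_1(e)&=k_3e+\|e\|^{a-1}e,\qquad F(e)=e+\|e\|^{\beta-1}e,\\
\phi_2(e)&=k_3^2e+k_3(1+a)\|e\|^{a-1}e+a\|e\|^{\alpha-1}e .
\end{aligned}$$

They satisfy $\phi_2=\phi_1'\phi_1$, where a prime denotes the Jacobian. The translational ESO of [1, Proposition 1], driven by the measurements, is

$$\begin{aligned}
\dot{\hat b}&=\hat v,\qquad \dot{\hat d}=k_2\phi_2(\psi),\qquad \psi=y_v-\hat v+\kappa F(y_b-\hat b),\\
\dot{\hat v}&=u+\hat d+k_1\phi_1(\psi)+\kappa F'(y_b-\hat b)(y_v-\hat v).
\end{aligned}\tag{5}$$

Its errors are $e_b=b-\hat b$, $e_v=v-\hat v$ and $e_d=d-\hat d$. The rotational ESO of [1, Proposition 2] has the same structure. It replaces $e_b$ by

$$s_K(E_R)=\sum_{i=1}^3K_i(E_R^{\mathsf T}\mathbf e_i)\times\mathbf e_i,\qquad E_R=\hat R^{\mathsf T}R,\quad K_i>0,$$

and it replaces $e_v$ by $e_\Omega=\Omega-E_R^{\mathsf T}\hat\Omega$.

### C. Estimators and worst-case errors

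Subtracting the known integrals of $u$ reduces translation to

$$\ddot x=d,\qquad y_b=x+\mu_b,\qquad y_v=\dot x+\mu_v. \tag{6}$$

We allow $x\in\mathbb R^n$ for any $n\ge1$. An *estimator* is any rule that determines $\hat d(t)$ from the data on $[0,t]$. It may be nonlinear, time-varying or infinite-dimensional. Its worst-case error is

$$E(P)=\sup_{\rho>0}\ \limsup_{t\to\infty}\ \sup\|\hat d(t)-d(t)\|. \tag{7}$$

The inner supremum runs over (4) and over $\|x(0)\|+\|\dot x(0)\|+\|d(0)\|\le\rho$. Thus $E$ is the least ultimate bound that is approached uniformly from bounded initial conditions. It is nondecreasing in each variable.

Rotations $R=\exp(x\mathbf e_1^\times)$ with $\tau=0$ and noise along $\mathbf e_1$ also satisfy (6), with $n=1$. Every lower bound on $E$ below therefore applies to the estimation of $J^{-1}\tau_D$ as well.

## IV. Divergence of the FFTS-ESO under Small Noise

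**Theorem 1.** *Let $p\in\,]1,2[$, $k_1,k_2,k_3,\kappa>0$, $\varepsilon>0$ and $0\le\gamma<1/\alpha$. Suppose that $d$ is constant and $\mu_b=0$. There are initial errors with $\|e_b(0)\|,\|e_v(0)\|\le\varepsilon$ and $e_d(0)=0$, and a piecewise continuous noise with*

$$\|\mu_v(t)\|\le\varepsilon(1+t)^{-\gamma},$$

*for which (5) has a unique solution on $[0,\infty[$. Along this solution $e_b(t)\neq0$, $(e_b,e_v)\to0$, and*

$$\liminf_{t\to\infty}\ t^{\gamma\alpha-1}\|e_d(t)\|>0 .$$

*The same holds for the rotational ESO with $\Omega=\tau=\tau_D=0$, where the attitude error angle replaces $e_b$.*

Since $1/\alpha>1$, the noise can be chosen to be integrable.

*Proof.* Take $e_b=q\mathbf e_1$, $e_d=z\mathbf e_1$ and $\mu_v=\mu\mathbf e_1$, and put $S(q)=\kappa F(q)$. The error dynamics becomes

$$\ddot q=z-k_1\phi_1(\psi)-S'(q)\big(\psi-S(q)\big),\qquad\dot z=-k_2\phi_2(\psi), \tag{8}$$

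where $\psi=\dot q+\mu+S(q)$.

For rotation, take $E_R=\exp(q\mathbf e_1^\times)$. Then $s_K(E_R)=(K_2+K_3)\sin q\,\mathbf e_1$, and the cross products of angular velocities vanish. We obtain (8) again, with $S(q)=\kappa F((K_2+K_3)\sin q)$. In both cases $S$ is $C^2$ for small $q>0$, and

$$S(0^+)=0,\qquad S'(0^+)=+\infty. \tag{9}$$

We prescribe $q(t)$, solve (8) for $\psi$ and $z$, and then read off the noise.

*Step 1: Choice of scales.* We have $\phi_2(r)\sim ar^\alpha$ as $r\downarrow0$, and $2^\alpha<2$. Hence there are $\sigma\in\,]0,1/2[$, $c>0$ and $0<\bar r\le\min\{\varepsilon,1\}/3$ such that

$$2\phi_2((1-\sigma)r)-\phi_2((2+\sigma)r)\ge3cr^\alpha,\qquad0<r\le\bar r. \tag{10}$$

For $j=0,1,\dots$, set

$$r_j=\bar r(j+2)^{-\gamma},\qquad Z_j=1+k_1\phi_1(1)+(j+1)k_2\phi_2(1).$$

By (9), we can choose $\rho_j\downarrow0$ with $0<\rho_j\le\sigma r_j/8$ and

$$|S(q)|\le\frac{\sigma r_j}4,\qquad S'(q)\ge\frac{4Z_j}{\sigma r_j}\qquad\text{for }0<q\le2\rho_j. \tag{11}$$

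Let $\rho(t)=\rho_j$ on $[j,j+1[$, and define

$$\bar q(t)=\int_t^\infty(s-t)e^{-s}\rho(s)\,ds .$$

On $[j,j+1[$, we have $0<\bar q\le\rho_j$ and $|\dot{\bar q}|,|\ddot{\bar q}|\le\rho_j$.

*Step 2: A small ripple.* Divide $[j,j+1[$ into finitely many equal cells. On each cell, let $\eta=-r_j$ on the first and last thirds, and $\eta=2r_j$ on the middle third. If the cell starts at $t_i$, define $w$ on it by

$$\ddot w=-S'(\bar q(t_i))\,\eta,\qquad w(t_i)=\dot w(t_i)=0 .$$

Direct integration shows that $w\ge0$, and that $w=\dot w=0$ at the end of the cell. Thus $q=\bar q+w$ is positive and $C^1$.

On $[j,j+1]$, $\bar q$ is bounded away from zero. The cells can therefore be made so short that

$$w\le\rho_j,\qquad|\dot w|\le\rho_j,\qquad\left|\frac{S'(\bar q(t_i))}{S'(q(t))}-1\right|\le\frac\sigma8. \tag{12}$$

*Step 3: The sliding variable.* With this $q$, the first equation of (8) reads

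$$\psi-\eta+\left[\eta\Big(1-\frac{S'(\bar q(t_i))}{S'(q)}\Big)-S(q)+\frac{k_1\phi_1(\psi)-z+\ddot{\bar q}}{S'(q)}\right]=0. \tag{13}$$

The left side increases in $\psi$ with slope at least one. It has a unique root $\psi=\Psi(t,z)$, which is Lipschitz in $z$ and piecewise continuous in $t$. Let $z$ solve

$$\dot z=-k_2\phi_2(\Psi(t,z)),\qquad z(0)=0 .$$

The right side has at most linear growth in $z$, so a solution exists for all time.

Suppose that $t\in[j,j+1[$ and $|z|\le(j+1)k_2\phi_2(1)$. By (11) and (12), each of the three terms in the bracket of (13) has modulus at most $\sigma r_j/4$ when $|\psi|\le1$. The left side of (13) then changes sign between $\eta-\sigma r_j$ and $\eta+\sigma r_j$. Hence

$$|\Psi(t,z)-\eta|\le\sigma r_j. \tag{14}$$

In particular, $|\dot z|\le k_2\phi_2(1)$. By continuation, $|z(t)|\le tk_2\phi_2(1)$, and (14) holds for all $t$.

*Step 4: The noise and the drift.* Define $\mu=\psi-\dot q-S(q)$. Then (8) holds, and

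$$|\mu|\le(2+\sigma)r_j+2\rho_j+\sigma r_j/4\le3r_j\le\varepsilon(1+t)^{-\gamma}.$$

Moreover, $q,|\dot q|\le2\rho_j\le\varepsilon$, and $\rho_j\to0$. Since $\phi_2$ is odd and increasing, (10) and (14) give

$$z(j+1)-z(j)\ge k_2cr_j^\alpha .$$

Summing over $j$ and using the bound on $\dot z$ proves the stated growth.

On bounded time intervals, $q$ and $|\psi|$ are bounded away from zero. The full three-dimensional observer is therefore locally Lipschitz in its state along this solution, which proves uniqueness. ∎

**Remark 1 (Source of the failure).** Remark 3 of [1] transfers a robustness statement from the differentiator to the ESO. With velocity noise, the reduction of the ESO to the differentiator leaves the term $\kappa F'(e_b)\mu_v$, which is not bounded in terms of $N_v$. The theorem does not concern the noise-free results of [1]. It also does not contradict the fixed-step simulations there, because the construction uses fast switching and very small pose errors.

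**Remark 2 (Other terminal functions).** The proof uses only the regularity of $S$ and (9). If $S$ is concave and $\dot q=-S(q)$ reaches its equilibrium $q=0$ in finite time, then $S'(0^+)=\infty$. Thus no other concave terminal function, $C^2$ away from zero, makes (5) both finite-time convergent and noise robust.

## V. Optimal Estimation from Pose and Velocity

We now consider all causal estimators for (6).

### A. Known bounds

**Proposition 1 (Three finite differences).** *For $N_b,N_v,L>0$ and $t\ge T(P)$, define*

$$\begin{aligned}
\hat d_b(t)&=\frac{2y_b(t)-3y_b(t-h_b)+y_b(t-3h_b)}{3h_b^2},\\
\hat d_v(t)&=\frac{y_v(t)-y_v(t-2h_v)}{2h_v},\\
\hat d_f(t)&=\frac1{h_f}\left[y_v(t)-\frac{y_b(t-h_f+h_b)-y_b(t-h_f-h_b)}{2h_b}\right].
\end{aligned}$$

*Under (4), their errors are at most $2Lh_b$, $2Lh_v$ and $Lh_f$, respectively.*

*Proof.* All samples lie in $[t-T(P),t]$, since $h_b\le h_f\le\sqrt3\max\{h_b,h_v\}$.

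Without noise, $\hat d_b$ is twice a second divided difference of $x$. It is therefore the average of $d$ against the triangular density with knots $t-3h_b$, $t-h_b$, $t$. This density has mean delay $4h_b/3$. With noise, the error is at most

$$2N_b/h_b^2+4Lh_b/3=2Lh_b .$$

Similarly, the error of $\hat d_v$ is at most $N_v/h_v+Lh_v=2Lh_v$.

The central difference in $\hat d_f$ differs from $\dot x(t-h_f)$ by at most $N_b/h_b+Lh_b^2/6=Lh_b^2/2$. The error of $\hat d_f$ is thus at most

$$\frac{Lh_v^2+Lh_b^2/2}{h_f}+\frac{Lh_f}2=Lh_f .\qquad∎$$

Applying Proposition 1 to zero data shows that

$$\|\ddot\xi(t)\|\le M(P)\quad\text{if }\xi\text{ obeys }P\text{ on }[0,t]\text{ and }t>T(P). \tag{15}$$

By continuity, (15) also holds when $N_bN_v=0$.

**Theorem 2.** *Every estimator satisfies*

$$E(P)+E(P')\ge M(P+P')\qquad\text{for all }P,P'. \tag{16}$$

*For given $N_b,N_v,L>0$, the minimum of $E(P)$ over all estimators is $M(P)$, in every dimension. The minima using position alone and velocity alone are $A$ and $B$. Moreover,*

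$$1\le\frac{\min\{A,B\}}{M(P)}\le\frac2{\sqrt3}. \tag{17}$$

*The ratio exceeds one exactly when $1/2<B^2/A^2<3/2$, and it equals $2/\sqrt3$ when $A=B$.*

*Proof.* We may assume $M(P+P')>0$. Take the function $\xi$ of Lemma 4 for $P+P'$, shift it to end at time $t$, and direct it along a unit vector. On $[0,t]$, set

$$x=\frac{L}{L+L'}\xi,\qquad x'=x-\xi,\qquad y_b=x-\frac{N_b}{N_b+N_b'}\xi,\qquad y_v=\dot x-\frac{N_v}{N_v+N_v'}\dot\xi .$$

These data arise from $x$ under $P$ and from $x'$ under $P'$. After time $t$, both motions can be continued with constant disturbance and zero noise. Their initial conditions are bounded independently of $t$.

The two disturbances differ by $M(P+P')$ at time $t$, while the estimate is the same. This proves (16).

Taking $P'=P$ gives $E(P)\ge M(P)$, and the best estimator in Proposition 1 attains this bound. If an estimator ignores one sensor, let the noise bound of that sensor tend to infinity. This gives the lower bounds $A$ and $B$, which $\hat d_b$ and $\hat d_v$ attain. The remaining statements follow from (2). ∎

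### B. Unknown bounds

An observer with fixed gains must serve many triples $P$ at once. The next theorem shows that (16) is essentially the only restriction on its accuracy.

**Theorem 3.** *Let $\mathcal K$ be any set of triples, and let $\varepsilon:\mathcal K\to[0,\infty[$ be a desired accuracy. Consider the condition*

$$M(P+P')\le\varepsilon(P)+\varepsilon(P')\qquad\text{for all }P,P'\in\mathcal K. \tag{18}$$

1. *Condition (18) is necessary for one estimator to satisfy $E\le\varepsilon$ on $\mathcal K$. For $n=1$, it is also sufficient.*
2. *For every $n$, it is sufficient that $M(P+P')^2\le\varepsilon(P)^2+\varepsilon(P')^2$ for all $P,P'\in\mathcal K$. In particular, (18) gives an estimator with $E\le\sqrt2\,\varepsilon$.*

*The constructed estimators meet their bounds for all $t>T(P)$, from every initial condition.*

*Proof.* Necessity is (16). For sufficiency, fix the data on $[0,t]$. Call $(P,x)$ a *candidate* if $P\in\mathcal K$, $T(P)<t$, and $x$ produces these data under the bounds $P$. Assign to this candidate the closed ball with center $\ddot x(t)$ and radius $\varepsilon(P)$.

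For two candidates $(P,x)$ and $(P',x')$, the difference $x-x'$ obeys $P+P'$. By (3) and (15),

$$\|\ddot x(t)-\ddot x'(t)\|\le M(P+P').$$

For $n=1$, (18) makes the intervals meet pairwise, so they have a common point. Under the condition in part 2, Lemma 3 gives a common point for every $n$.

Let $\hat d(t)$ be the common point of least norm, or zero if there is no candidate. Whenever the true motion satisfies the bounds $P\in\mathcal K$ and $t>T(P)$, it is a candidate. Its error is then at most $\varepsilon(P)$. ∎

Now fix $L$, and call an estimator *exact* if $E(0,0,L)=0$. Write

$$\bar A=2(12N_bL^2)^{1/3},\qquad\bar B=2\sqrt{2N_vL},\qquad\bar M=M(N_b,N_v,2L).$$

Thus $\bar M$ is given by (2) with $\bar A,\bar B$ in place of $A,B$. The quantity $\bar B$ is the single-sensor optimum of [4].

**Corollary 1 (Exact estimators).** *Fix $n\ge1$ and $L>0$.*

1. *Every exact estimator satisfies $E\ge\bar M$.*
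2. *Let $\lambda_b,\lambda_v\ge0$. One estimator can satisfy $E^2\le\lambda_b\bar A^2+\lambda_v\bar B^2$ for all $N_b,N_v\ge0$ if and only if*
$$2\lambda_b+\lambda_v\ge1\qquad\text{and}\qquad2\lambda_b+3\lambda_v\ge2. \tag{19}$$
3. *There are three exact estimators such that, for each $(N_b,N_v)$, one of them has $E=\bar M$. No two exact estimators have this property.*
4. *For every estimator, exact or not, $E/\bar M$ and $E/M$ are unbounded over $N_b,N_v>0$.*

*Proof.* Part 1 is (16) with $P'=(0,0,L)$.

An estimator as in part 2 is exact, so $\lambda_b\bar A^2+\lambda_v\bar B^2\ge\bar M^2$. Evaluating at $\bar B^2/\bar A^2=1/2$ and $3/2$ gives (19).

Conversely, every pair satisfying (19) dominates a convex combination of

$$(1,0),\qquad(0,1),\qquad(\tfrac14,\tfrac12). \tag{20}$$

Hence $\bar M^2\le\lambda_b\bar A^2+\lambda_v\bar B^2$. The right side is subadditive in $(N_b,N_v)$, since it is a nonnegative combination of $N_b^{2/3}$ and $N_v$. Part 2 of Theorem 3 now provides the estimator.

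The three estimators corresponding to (20) attain the three terms of $\bar M$. Suppose that two estimators sufficed. Since $\bar M=0$ when $N_v=0$, monotonicity shows that one of them has $E(N_b,0,L)=0$ for every $N_b$. Apply (16) to $(N_b,0,L)$ and $(0,N_v,L)$, and let $N_b\to\infty$. This gives $E(0,N_v,L)\ge\bar B$, so that estimator has $E\ge\bar B$ everywhere.

In the same way, one of the two has $E(0,N_v,L)=0$ for every $N_v$, and hence $E\ge\bar A$ everywhere. These are different estimators, and neither attains $\bar M$ when $\bar A=\bar B>0$. This proves part 3.

For part 4, (16) gives $E(1,\delta,L)+E(\delta,1,L)\ge M(1,1,2L)>0$. At both triples, $M$ and $\bar M$ tend to zero with $\delta$. ∎

**Remark 3 (The value of a perfect position sensor).** Suppose an estimator has zero error whenever its velocity data are exact, whatever the position noise. The proof shows that its worst-case error is at least $2\sqrt{2N_vL}$ even when the position data are exact. Such an estimator gains nothing from the position sensor. An exact estimator that gives up this guarantee can do better: the third one in (20) beats both $\bar A$ and $\bar B$ whenever $1/2<\bar B^2/\bar A^2<3/2$.

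Hölder-continuous observers typically have errors bounded by powers of the noise and of the disturbance rate. The possible exponents are as follows.

**Corollary 2 (Error exponents).** *Let $\theta_b,\theta_v,\theta_d>0$. An estimator with*

$$E\le C\big(N_b^{\theta_b}+N_v^{\theta_v}+L^{\theta_d}\big)\qquad\text{on }]0,1]^3$$

*exists for some constant $C$ if and only if*

$$\frac1{\theta_v}+\frac1{\theta_d}\ge2\qquad\text{or}\qquad\frac1{\theta_b}+\frac2{\theta_d}\ge3. \tag{21}$$

*Proof.* Put $P_\delta=(\delta^{1/\theta_b},\delta^{1/\theta_v},\delta^{1/\theta_d})$. By (17), $M(P_\delta)=O(\delta)$ on $]0,1]$ exactly when (21) holds. Since $E\ge M$, the condition is necessary.

Conversely, given $P,P'\in\,]0,1]^3$, let $\delta$ be the largest of the six powers that occur in their bounds. Then $M(P+P')\le2M(P_\delta)=O(\delta)$. Part 2 of Theorem 3 applies when $C$ is large enough. ∎

### C. Longer integrator chains

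One might expect a larger improvement from more sensors. Let $x$ be a scalar signal on $]-\infty,0]$ whose derivative $d=x^{(\ell-1)}$ is $L$-Lipschitz. For each $r$ in a nonempty set $\mathcal R\subset\{2,\dots,\ell\}$, suppose $x^{(\ell-r)}$ is measured over the whole past, with known noise bound $N_r>0$.

The least worst-case error in $d(0)$ is

$$\omega(\mathcal R)=\sup\big\{\xi^{(\ell-1)}(0):\ |\xi^{(\ell)}|\le L,\ \ |\xi^{(\ell-r)}|\le N_r\text{ for }r\in\mathcal R\big\}.$$

Indeed, both $\xi$ and $-\xi$ are consistent with zero data. Conversely, half the difference of two signals consistent with the same data is an admissible $\xi$. The midpoint of the consistent values of $d(0)$ therefore attains $\omega(\mathcal R)$.

**Theorem 4.** *The improvement $\Gamma=\min_{r\in\mathcal R}\omega(\{r\})/\omega(\mathcal R)$ over the best single sensor satisfies*

$$\Gamma\le2^{1-1/\ell}<2 .$$

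*Its supremum over all chain lengths, sensor sets and noise bounds is at least $2e/\pi>1.73$.*

*Proof.* Let $h=\min_{r\in\mathcal R}(r!N_r/L)^{1/r}$. The function $L\max\{t+h,0\}^\ell/\ell!$ is admissible, so $\omega(\mathcal R)\ge Lh$. By scaling, $\omega(\{r\})=C_rN_r^{1/r}L^{1-1/r}$. For an index $r$ attaining $h$, (1) gives $\omega(\{r\})\le2^{1-1/r}Lh$. This proves the upper bound.

For the lower bound, fix $r_0\ge2$, and take $L=1$, $N_r=1/r!$ and $\mathcal R_\ell=\{r_0,\dots,\ell\}$. The numbers $\omega(\mathcal R_\ell)$ decrease to a limit $\omega_\infty$. We show that $\omega_\infty\le1$.

Choose admissible functions $\xi_\ell$ with $\xi_\ell^{(\ell-1)}(0)\to\omega_\infty$. For each fixed $r\ge1$, the functions $\xi_\ell^{(\ell-r)}$ are uniformly bounded and uniformly Lipschitz. For $r\le r_0$, this uses Lemma 1. A diagonal subsequence converges locally uniformly to functions $g_r$ with

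$$\dot g_{r+1}=g_r,\qquad|g_r|\le c/r!,\qquad g_1(0)=\omega_\infty .$$

Here $c$ depends only on $r_0$, and $g_1$ is $1$-Lipschitz.

For $\operatorname{Re}s>0$, repeated integration by parts gives

$$\int_{-\infty}^0e^{st}g_1(t)\,dt=\sum_{j\ge0}(-s)^jg_{j+2}(0)=:G(s).$$

The remainders tend to zero by the factorial bound. The same bound shows that $G$ is entire, with $|G(s)|\le ce^{|s|}$.

The square-integrable function $e^tg_1(t)\mathbf 1_{t\le0}$ has Fourier transform $G(1-i\nu)$. By the Paley–Wiener theorem [15, Theorem 19.3], an $L^2$ function vanishes outside $[-1,1]$ if its transform extends to an entire function of size $O(e^{|\nu|})$. By continuity, $g_1(-1)=0$. Hence $\omega_\infty=g_1(0)\le1$.

The supremum of $\Gamma$ is therefore at least $\inf_{r\ge r_0}C_r/(r!)^{1/r}$. Let $r_0\to\infty$, and apply Lemma 2 together with $(r!)^{1/r}\sim r/e$. ∎

## VI. A Noise-Robust FFTS-ESO on SE(3)

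Without noise, the singular term in (5) is the time derivative of $\kappa F(e_b)$. It can therefore be removed by a change of observer state.

**Proposition 2 (Modified ESO).** *For translation, consider*

$$\begin{aligned}
\dot{\bar v}&=u+\hat d+k_1\phi_1(y_v-\bar v),\qquad\dot{\hat d}=k_2\phi_2(y_v-\bar v),\\
\dot{\hat b}&=\hat v:=\bar v+\kappa F(y_b-\hat b).
\end{aligned}$$

*For rotation, put $E_m=\hat R^{\mathsf T}R_m$ and consider*

$$\begin{aligned}
\dot{\bar\Omega}&=J^{-1}(J\Omega_m\times\Omega_m+\tau)+\hat d+k_1\phi_1(\Omega_m-\bar\Omega),\qquad\dot{\hat d}=k_2\phi_2(\Omega_m-\bar\Omega),\\
\dot{\hat R}&=\hat R\hat\Omega^\times,\qquad\hat\Omega:=E_m\big(\bar\Omega+\kappa F(s_K(E_m))\big).
\end{aligned}$$

*The right sides are locally Hölder-continuous in the states and measurements. Without noise, the error equations agree with those of [1] wherever the latter are defined.*

*Proof.* The maps $\phi_1$, $\phi_2$ and $F$ are locally Hölder-continuous. Without noise, $v-\bar v$ and $\Omega-\bar\Omega$ equal the respective sliding variables $\psi$ of [1]. In both designs,

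$$\dot\psi=-k_1\phi_1(\psi)+e_d,\qquad\dot e_d=-k_2\phi_2(\psi)+\dot d,$$

and $\dot e_b=e_v$ or $\dot E_R=E_Re_\Omega^\times$. ∎

**Theorem 5.** *Let $p\in\,]1,2[$, let all gains be positive, and let $N_v,L\in[0,1]$. For rotation, assume $\|\Omega(t)\|\le W$. For any pose noise, every solution of the observers in Proposition 2 satisfies*

$$\|e_d(t)\|\le C\Big(N_v^{\frac p{3p-2}}+L^{\frac p{2-p}}\Big),\qquad t\ge t_0. \tag{22}$$

*The constant $C$ depends only on $p$, the gains, $J$ and $W$. The time $t_0$ depends only on $p$, the gains and a bound on the initial errors.*

These exponents are the ones suggested by homogeneity [6], [16]. We give a direct proof using the Lyapunov function of [1], which originates in [17].

*Proof.* Let $e_1=v-\bar v$ or $e_1=\Omega-\bar\Omega$. Then

$$\dot e_1=-k_1\phi_1(e_1+\mu_v)+e_d+\delta,\qquad\dot e_d=-k_2\phi_2(e_1+\mu_v)+\dot d. \tag{23}$$

For translation, $\delta=0$. For rotation, $\delta$ is the error in the gyroscopic term, and $\|\delta\|\le c_0N_v$ with $c_0$ depending on $J$ and $W$.

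For $r>0$, put $\chi(r)=k_3r+r^a$ and $\theta=k_3r/\chi(r)$. Set $e_1=r\xi_1$ and $e_d=\chi(r)\xi_2$, and measure time in units of $r/\chi(r)$. The system keeps the form (23), with

$$\phi_1^\theta(\xi)=\theta\xi+(1-\theta)\|\xi\|^{a-1}\xi,\qquad\phi_2^\theta=(\phi_1^\theta)'\phi_1^\theta .$$

Its three inputs become

$$\mu_v/r,\qquad\delta/\chi(r),\qquad r\dot d/\chi(r)^2. \tag{24}$$

Both nonlinearities are jointly continuous in $\xi$ and $\theta\in[0,1]$.

Let $X\succ0$ solve $\mathcal A^{\mathsf T}X+X\mathcal A=-I$, where $\mathcal A=\begin{bmatrix}-k_1&1\\-k_2&0\end{bmatrix}$. Define

$$V_\theta=\zeta^{\mathsf T}(X\otimes I)\zeta,\qquad\zeta=(\phi_1^\theta(\xi_1),\xi_2).$$

With zero inputs and $\xi_1\ne0$,

$$\dot V_\theta=-\zeta^{\mathsf T}\big(I\otimes(\phi_1^\theta)'\big)\zeta,\qquad(\phi_1^\theta)'\succeq\big(\theta+(1-\theta)a\|\xi_1\|^{a-1}\big)I .$$

The sets $\{V_\theta\le2\}$ are bounded uniformly in $\theta$. On them, $\dot V_\theta\le-cV_\theta$ with $c>0$ independent of $\theta$. While $V_\theta>0$, the zeros of $\xi_1$ are isolated, because $\dot\xi_1=\xi_2\ne0$ there. Thus every unforced solution with $V_\theta(0)\le1$ satisfies $V_\theta(s)\le e^{-cs}$.

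Choose $s_0$ with $e^{-cs_0}=1/8$. There is $\eta_0>0$, independent of $\theta$, such that inputs bounded by $\eta_0$ give

$$V_\theta(0)\le1\quad\Longrightarrow\quad V_\theta<2\text{ on }[0,s_0]\ \text{ and }\ V_\theta(s_0)\le\tfrac14. \tag{25}$$

Otherwise, take counterexamples whose inputs tend to zero, and stop each at $s_0$ or when $V_\theta$ first equals $2$. By the Arzelà–Ascoli theorem and compactness in $\theta$, a subsequence converges to an unforced solution that violates the preceding bound.

The inputs (24) are bounded by $\eta_0$ whenever $r\ge r_*:=C_0(N_v+L^{1/\alpha})$, for a suitable constant $C_0$. The function $V=\chi(r)^2V_\theta$, expressed in the original errors, does not depend on $r$. By (25), a bound $\sqrt V\le\chi(r)$ with $r\ge r_*$ is halved in time

$$s_0r/\chi(r)\le s_0\chi(r)^{1/a-1}.$$

Since $a<1$, these times have a finite sum $t_0$ over successive halvings, independently of $N_v$ and $L$.

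Once $\sqrt V\le\chi(r_*)$, repeated use of (25) at $r=r_*$ gives $V\le2\chi(r_*)^2$ at all later times. If $r_*=0$, apply this argument with every $r>0$. Finally, $\chi(r_*)\le C_1(N_v^a+L^{a/\alpha})$ for $N_v,L\le1$, and $a/\alpha=p/(2-p)$. This proves (22). ∎

**Remark 4 (How far the exponents can be improved).** The exponents in (22) satisfy the first condition of (21) with equality. Consider any estimator with a bound as in Corollary 2 and the same disturbance exponent $p/(2-p)$. It must have

$$\theta_v\le\frac p{3p-2}\qquad\text{or}\qquad\theta_b\le\frac p{5p-4}.$$

A better velocity exponent therefore requires sensitivity to position noise. In particular, for translation, no bound independent of $N_b$ can improve one exponent of (22) without worsening the other.

## VII. Numerical Example

Table I evaluates the formulas for $L=1\ \mathrm{m/s^3}$ and $N_b=1/3\ \mathrm{mm}$. The last three columns are the bounds for the three exact estimators in (20). Each is optimal among exact estimators in one row.

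**Table I.** Worst-case error bounds in $\mathrm{m/s^2}$.

| $N_v$ (m/s) | Optimum with known bounds | Exact, position | Exact, velocity | Exact, both |
|---|---|---|---|---|
| 0.0025 | 0.100 | 0.317 | **0.141** | 0.188 |
| 0.01 | 0.173 | 0.317 | 0.283 | **0.255** |
| 0.04 | 0.200 | **0.317** | 0.566 | 0.430 |

For the value $p=1.2$ used in [1], we have $\alpha=1/2$. By Theorem 1, a noise bounded by $\varepsilon(1+t)^{-3/2}$ can make the error of the original observer grow at least like $t^{1/4}$. The modified observer has ultimate error $O(N_v^{3/4}+L^{3/2})$.

## VIII. Conclusion

This article shows that the continuous-time FFTS-ESO of [1] has no positive noise margin, and that a change of observer state restores robustness. For translation, the best accuracy from position and velocity measurements is given by (2). Their joint use gains at most a factor $2/\sqrt3$ over the better sensor. Without knowledge of the noise bounds, no estimator stays within a constant factor of the better sensor's optimum.

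Three questions remain open here. For rotation, the lower bounds apply, but we have not proved matching constants for general three-axis motion. The optimal exact estimators use the stored measurement history, and we have not given finite-dimensional realizations. The supremum in Theorem 4 is located only within $[2e/\pi,2]$.

## Appendix

*Proof of Lemma 2.* The argument is a delay estimate for causal filters with rapid high-frequency decay.

Consider the real span of the real and imaginary parts of $e^{st}$ on $t\le0$, for $\operatorname{Re}s>0$. On this space,

$$|\xi^{(r-1)}(0)|\le C_r\max\{\sup|\xi|,\ \sup|\xi^{(r)}|\}.$$

By the Hahn–Banach and Riesz theorems, there are finite signed measures $\nu$ and $K$ on $[0,\infty[$, with total variations summing to at most $C_r$, such that

$$\xi^{(r-1)}(0)=\int\xi(-t)\,\nu(dt)+\int\xi^{(r)}(-t)\,K(dt).$$

Substitute $\xi=e^{st}$, and let hats denote Laplace transforms. Then

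$$H(s):=1-s\hat K(s)=s^{1-r}\hat\nu(s).$$

Use the first expression for $|s|\le1$ and the second for $|s|\ge1$. Together with (1), this gives

$$|(1+s)H(s)|\le2(1+2r)\min\{1,|s|^{2-r}\},\qquad\operatorname{Re}s\ge0 .$$

For a bounded analytic function on the right half-plane, the logarithm of its modulus is at most the Poisson integral of the logarithm of its boundary modulus. The function $\log^+|w|$ is even and nondecreasing in $|w|$. On the line $\operatorname{Re}s=\sigma>0$, its Poisson integral is therefore smallest at $s=\sigma$, where it equals

$$U(\sigma)=\frac2\pi\int_1^\infty\frac{\sigma\log w}{\sigma^2+w^2}\,dw .$$

Hence

$$|H(s)|\le\frac{2(1+2r)\,e^{-(r-2)U(\sigma)}}{|1+s|},\qquad\operatorname{Re}s=\sigma .$$

The function $H(s)/s$ is the Laplace transform of the measure $dt-K(dt)$, and it is integrable on this line. By Fourier inversion, that measure has a density bounded by

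$$c_\sigma\,r\,e^{\sigma t-(r-2)U(\sigma)},$$

where $c_\sigma$ does not depend on $r$.

For $0<\vartheta<U(\sigma)/\sigma$, integration over $[0,\vartheta r]$ gives $K([0,\vartheta r])=\vartheta r+o(1)$ as $r\to\infty$. Since $C_r\ge K([0,\vartheta r])$, we obtain $\liminf C_r/r\ge U(\sigma)/\sigma$. As $\sigma\downarrow0$, the right side tends to

$$\frac2\pi\int_1^\infty\frac{\log w}{w^2}\,dw=\frac2\pi .\qquad∎$$

## References

[1] N. Wang, R. Hamrah, A. K. Sanyal, and M. N. Glauser, "Geometric active disturbance rejection control of rotorcraft on SE(3) with fast finite-time stability," arXiv:2306.08090, 2023.

[2] N. Wang, R. Hamrah, A. K. Sanyal, and M. N. Glauser, "Geometric extended state observer on SE(3) with fast finite-time stability: Theory and validation on a rotorcraft aerial vehicle," arXiv:2307.08762, 2023. See also *Aerosp. Sci. Technol.*, vol. 155, 109596, 2024.

[3] A. Levant, "Robust exact differentiation via sliding mode technique," *Automatica*, vol. 34, 1998.

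[4] R. Seeber and H. Haimovich, "Optimal robust exact differentiation via linear adaptive techniques," *Automatica*, vol. 148, 2023. arXiv:2111.12638.

[5] R. Seeber and H. Haimovich, "Deterministically optimal robust exact differentiators of arbitrary order," arXiv:2609.15564, 2026.

[6] J. A. Moreno, "Arbitrary order fixed-time differentiators," arXiv:2011.02012, 2020.

[7] E. Landau, "Einige Ungleichungen für zweimal differentiierbare Funktionen," *Proc. London Math. Soc.*, vol. 13, 1913.

[8] A. P. Matorin, "On inequalities between the maxima of the absolute values of a function and its derivatives on a half-line," *Ukrain. Mat. Zh.*, vol. 7, 1955.

[9] I. J. Schoenberg and A. Cavaretta, "Solution of Landau's problem concerning higher derivatives on the halfline," MRC Technical Summary Report 1050, Univ. of Wisconsin, 1970.

[10] A. M. Rodov, "Relations between upper bounds of derivatives of functions of a real variable," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 10, 1946.

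[11] C. A. Micchelli and T. J. Rivlin, "A survey of optimal recovery," in *Optimal Estimation in Approximation Theory*. Plenum, 1977.

[12] G. J. Minty, "On the extension of Lipschitz, Lipschitz–Hölder continuous, and monotone functions," *Bull. Amer. Math. Soc.*, vol. 76, 1970.

[13] Y. Feng, X. Yu, and Z. Man, "Non-singular terminal sliding mode control of rigid manipulators," *Automatica*, vol. 38, 2002.

[14] H. Fawzi, P. Tabuada, and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[15] W. Rudin, *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987.

[16] V. Andrieu, L. Praly, and A. Astolfi, "Homogeneous approximation, recursive observer design, and output feedback," *SIAM J. Control Optim.*, vol. 47, 2008.

[17] J. A. Moreno and M. Osorio, "Strict Lyapunov functions for the super-twisting algorithm," *IEEE Trans. Autom. Control*, vol. 57, 2012.
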